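# A GENERAL MAXIMUM PRINCIPLE FOR PARTIALLY OBSERVED STOCHASTIC EVOLUTION SYSTEMS WITH UNBOUNDED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle of Peng's type for partially observed stochastic evolution equations with an unbounded observation drift. The drift is the sum of a $C^2$ function of polynomial growth and a linear term containing an admissible observation operator, such as a boundary trace. The control may act on that term through a part that the semigroup smooths. The semigroup is quasi-contractive, the state coefficients are Lipschitz and $C^2$, and the control domain is arbitrary. Controls have moments of all orders and may enter the diffusion. For independent state and observation noises nothing more is required, although the Girsanov density may have no moment of order greater than one. For correlated noises we impose an exponential moment condition along the optimal trajectory. When the diffusion coefficients and the drift at the origin are bounded and the initial state has Gaussian tails, this condition holds if the derivative of the nonlinear part of the sensor is $o(|x|^2)$. A two-dimensional example with a cubic sensor shows that the maximum principle can fail when this derivative is only $O(|x|^2)$.

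**Mathematics Subject Classification.** 93E20, 60H15, 60G35.

**Keywords and phrases:** Maximum principle, partial observation, unbounded observation, admissible observation operator, correlated noises, transposition solution.

## 1. Introduction

This paper concerns the minimization of

$$\mathcal J(u(\cdot))=\mathbb E^u\Big[\int_0^Tg(t,x(t),u(t))\,dt+c(x(T))\Big]\tag{1.1}$$

for the evolution equation

$$dx=(Ax+a(t,x,u))\,dt+b(t,x,u)\,dW_1+\sigma(t,x,u)\,d\widehat W,\qquad x(0)=x_0,\tag{1.2}$$

when the controller sees only

$$y(t)=\int_0^th(s,x(s),u(s))\,ds+\widehat W(t),\qquad h(t,x,u)=h_0(t,x,u)+K(t,u)\Gamma x.\tag{1.3}$$

The function $h_0$ may grow polynomially, and the linear operator $\Gamma$ may be unbounded.

Peng [10] obtained the stochastic maximum principle for a nonconvex control domain and a controlled diffusion by means of a second order adjoint process. In infinite dimensions, Lü and Zhang [9] described that process by transposition. Du and Meng [3] and Fuhrman, Hu and Tessitore [4] described it by a stochastic bilinear form.

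Under partial observation, the general maximum principle in finite dimensions is due to Li and Tang [8] and, for correlated noises, to Tang [14]. Wu and Yang [18, Thm. 4.4] extended [8] to evolution equations with $\sigma=0$. Cao, Qian and Yin [1] treated correlated noises for a heat equation on an interval with Nemytskii coefficients. All these works assume that $h$ is bounded. This excludes even a linear sensor.

Less is known for unbounded $h$. Wang, Wu and Xiong [16] allow linear growth in finite dimensions, with a convex control domain. Sun, Wen, Xiong and Xu [13] study a linear quadratic problem with controlled diffusion. They restrict the controls so that the density has a moment of some order greater than one, and obtain near optimal controls. Qian, Yin, Cao and Zhang [12] consider SPDEs with a convex control domain and bounded $h$, and leave linear growth for future study.

Our main result, Theorem 4.7, contains the theorem of [18] and extends it as follows.

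1. The function $h_0$ and the costs may grow polynomially, together with their first two derivatives. The controls may be unbounded, provided that they have moments of all orders.
2. The operator $\Gamma$ may be any admissible observation operator. The gain $K$ is bounded, and it may depend on the control through a part of $\Gamma$ that the semigroup smooths (Condition 3.2). Boundary observation of the wave equation and a movable point sensor for the one-dimensional heat equation are covered.
3. The noises may be correlated, with the control in $\sigma$, under the exponential moment Condition 3.6. This condition is void when $\sigma=0$.

To our knowledge, the first extension is new for nonconvex control domains even in finite dimensions. Proposition 3.7 gives explicit criteria for Condition 3.6. Proposition 5.4 and Remark 5.5 show that the maximum principle itself can fail just beyond those criteria. As in [18], the coefficients are twice Fréchet differentiable, so the general Nemytskii coefficients of [1] are not covered.

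The arguments of [8, 14, 18] expand the Girsanov density in $L^p$. In our setting the density may belong to no $L^p$ with $p>1$, and the state may explode under the reference probability. We therefore work under the optimal probability, and stop as soon as the perturbed state or the likelihood ratio has moved by $\varepsilon^{2/5}$. Since the stopped likelihood ratio is a bounded martingale, stopping is as unlikely under the perturbed probability as under the optimal one, up to a factor 2. We keep the form of the adjoint equations of [8, 14, 18], and we construct the second order adjoint process as in [3, 4].

Section 2 contains estimates for evolution equations with unbounded outputs. Section 3 formulates the problem, and Section 4 proves the maximum principle. Examples and counterexamples are in Section 5.

We use the following notation. The spaces $H,Y,V_1,V_2$ are real separable Hilbert spaces, $V=V_1\oplus V_2$, and $\mathscr L_2^0=\mathscr L_2(V;H)$ is the space of Hilbert–Schmidt operators.

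- $|\cdot|$ is the norm of the space at hand, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.
- $|f|_{L^p(I)}$ is the pathwise norm of a process on a set $I$ of times.
- $L^p_{\mathbb F}$ is the space of progressive processes in $L^p([0,T]\times\Omega)$, and $L^{\infty-}=\bigcap_{p<\infty}L^p$.
- $v\otimes x$ is the operator $v'\mapsto\langle v,v'\rangle x$. Operator-valued maps are measurable in the strong sense.
- $\mathcal C$ is a constant that may change from line to line.

## 2. Preliminaries

In this section $W$ is a cylindrical Brownian motion on $V$, defined on a filtered probability space satisfying the usual conditions. The operator $A$ generates a $C_0$-semigroup on $H$ with $|S(t)|\le e^{c_0t}$, where $c_0\ge0$. The operator $\Gamma\in\mathscr L(D(A);Y)$ is *admissible* [15, 17]: for some $\gamma\geq0$,

$$\int_0^T|\Gamma S(t)\zeta|^2dt\le\gamma^2|\zeta|^2,\qquad\zeta\in D(A).\tag{2.1}$$

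All statements remain true, with the same constants, for an initial time other than $0$.

### 2.1. Mild processes and their outputs

By *data* we mean a triple $d=(\zeta,f,\phi)$, where $\zeta$ is $\mathscr F_0$-measurable, $f$ and $\phi$ are progressive with values in $H$ and $\mathscr L^0_2$, and

$$|d|_t:=|\zeta|+|f|_{L^1(0,t)}+|\phi|_{L^2(0,t)}$$

is a.s. finite at $t=T$. The associated *mild process* is

$$x(t)=S(t)\zeta+\int_0^tS(t-s)f(s)\,ds+\int_0^tS(t-s)\phi(s)\,dW(s).$$

Put $I_n=n(n-A)^{-1}$ for $n>c_0$. Following the Yosida extension of an observation operator, we define $\Gamma x=\lim_n\Gamma I_nx$.

**Lemma 2.1.** *The process $x$ has continuous paths, and $\Gamma I_nx$ converges in probability in $L^2(0,T;Y)$. For $p\ge1$ and every stopping time $\tau\le T$,*

$$\Big\|\sup_{t\le\tau}|x(t)|\Big\|_p\le c_p\big\||d|_\tau\big\|_p,\qquad\big\||\Gamma x|_{L^2(0,\tau)}\big\|_p\le c_p\gamma\big\||d|_\tau\big\|_p,$$

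*where $c_p$ depends only on $p$ and an upper bound for $c_0T$.*

*Proof.* Multiplying $f$ and $\phi$ by $1_{[0,\tau]}$ does not change $x$ on $[0,\tau]$, so we may take $\tau=T$. Continuity and the first estimate are the maximal inequality for quasi-contractive semigroups [5, 6].

By (2.1), the map $\zeta\mapsto1_{[s,T]}\Gamma S(\cdot-s)\zeta$ extends to an operator $\Psi_s:H\to L^2(0,T;Y)$ of norm at most $\gamma$. The stochastic Fubini theorem gives

$$\Gamma I_nx=\Psi_0I_n\zeta+\int_0^T\Psi_sI_nf(s)\,ds+\int_0^T\Psi_sI_n\phi(s)\,dW(s)$$

in $L^2(0,T;Y)$. Since $I_n\to I$ strongly, the right side converges in probability to the same expression without $I_n$. The Burkholder–Davis–Gundy (BDG) inequality in this Hilbert space gives the second estimate. □

By its definition, $\Gamma x$ has a progressive version and is unchanged by an absolutely continuous change of probability. Mild processes that agree on a stochastic interval have the same output there. We write

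$$N_t(x)=\sup_{s\le t}|x(s)|+|\Gamma x|_{L^2(0,t)},\qquad c_p'=c_p(1+\gamma),$$

so that $\|N_\tau(x)\|_p\le c'_p\||d|_\tau\|_p$.

The following product rule is obtained as in [18].

**Lemma 2.2.** *Let $x$ have data $(\zeta,f,\phi)$, and let $L=1+\int_0^\cdot\langle\chi,dW\rangle$. Then $Lx$ is the mild process with data $(\zeta,\,Lf+\phi\chi,\,L\phi+\chi\otimes x)$, and $\Gamma(Lx)=L\Gamma x$.*

*Proof.* Mild and weak solutions coincide [9, Thm. 3.10]. Apply the scalar product rule to $L\langle x,e\rangle$ for $e\in D(A^*)$. The last assertion follows from $\Gamma I_n(Lx)=L\Gamma I_nx$. □

### 2.2. Equations with random Lipschitz constants

Put $\mu(s)=s+\sqrt s$. Let $\mathfrak f$ and $\mathfrak b$ assign to each mild process $x$ the last two components of a set of data. Assume that, a.s. for all $s\le t$,

$$|\mathfrak f(x)-\mathfrak f(x')|_{L^1(s,t)}+|\mathfrak b(x)-\mathfrak b(x')|_{L^2(s,t)}\le\mu(\Lambda(t)-\Lambda(s))\,N_t(x-x'),\tag{2.2}$$

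where $\Lambda$ is continuous, adapted and nondecreasing, with $\Lambda(0)=0$.

**Lemma 2.3.** *Suppose that $\mathbb Ee^{\lambda\Lambda(T)}<\infty$ for every $\lambda>0$, and that $D=|(\zeta,\mathfrak f(0),\mathfrak b(0))|_T$ belongs to $L^r$ for some $r>1$. Then*

$$dx=(Ax+\mathfrak f(x))\,dt+\mathfrak b(x)\,dW,\qquad x(0)=\zeta,$$

*has a mild solution, and every solution on a stochastic interval $[0,\tau]$ agrees with it there. For $1\le p<r$,*

$$\|N_T(x)\|_p\le\mathcal C\|D\|_r,$$

*where $\mathcal C$ depends only on $p$, $r$, $c_r'$ and bounds for the exponential moments of $\Lambda(T)$.*

*Proof.* Choose $\delta>0$ with $c_r'\mu(\delta)\le1/2$. Put $\tau_0=0$ and $\tau_j=\inf\{t:\Lambda(t)>j\delta\}\wedge T$ for $j\geq1$.

Suppose that the solution is known on $[0,\tau_j]$, with data $d$ satisfying $D_j:=\||d|_{\tau_j}\|_r<\infty$. Consider the pairs $(f,\phi)$ supported in $(\tau_j,\tau_{j+1}]$, with norm $\||f|_{L^1}+|\phi|_{L^2}\|_r$. Append such a pair to the known data, form the mild process $x$, and restrict $(\mathfrak f(x),\mathfrak b(x))$ to $(\tau_j,\tau_{j+1}]$. By (2.2) and Lemma 2.1, this map is a contraction with constant $1/2$. Its fixed point extends the solution, and

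$$D_{j+1}\le D_j+\|D\|_r+\tfrac12D_{j+1}.$$

Hence $D_j\le4^j\|D\|_r$. Almost surely $\tau_j=T$ for large $j$, so we obtain a solution on $[0,T]$. Decomposing according to the first such $j$ and using Hölder's inequality,

$$\|N_T(x)\|_p\le c_r'\|D\|_r\sum_{j\ge1}4^j\,\mathbb P\big(\Lambda(T)\ge(j-1)\delta\big)^{1/p-1/r}.$$

The series converges.

For uniqueness, let $d$ be the difference of the data of two solutions on $[0,\tau]$. Stop when $|d|_t$ reaches $n$. The same contraction estimate shows inductively that the stopped $d$ vanishes on each $[0,\tau_j\wedge\tau]$. Let $n\to\infty$. □

## 3. Statement of the problem

Let $(\Omega,\mathscr F,\{\mathscr F_t\},\mathbb P)$ satisfy the usual conditions. Let $(W_1,y)$ be a cylindrical $\{\mathscr F_t\}$-Brownian motion on $V_1\oplus V_2$, and let $\{\mathscr F_t^y\}$ be the augmented filtration of $y$. The operators $A$ and $\Gamma$ are as in Section 2.

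The control domain $U$ is a nonempty measurable space. A measurable function $\ell:U\to[0,\infty)$ gives the size of a control value; typical choices are $\ell=0$ and $\ell(u)=|u|$. A *control process* is a $U$-valued $\{\mathscr F^y_t\}$-predictable process.

The coefficients $a$, $B=(b,\sigma)$, $h_0$, $g$ and $K$ take values in $H$, $\mathscr L_2^0$, $V_2$, $\mathbb R$ and $\mathscr L(Y;V_2)$. They may be random, and they are jointly measurable, with the progressive $\sigma$-field on $[0,T]\times\Omega$. The terminal cost $c$ is $\mathscr F_T\otimes\mathscr B(H)$-measurable.

**Condition 3.1.** *The initial state $x_0$ is $\mathscr F_0$-measurable and belongs to $L^{\infty-}$. The functions $a,B,h_0,g,c$ are twice continuously Fréchet differentiable in $x$. There are constants $\mathcal C_L$ and $m\in\{1,2,\dots\}$ such that*

$$|a(t,0,u)|+|B(t,0,u)|\le\mathcal C_L(1+\ell(u)),\qquad|a_x|+|B_x|\le\mathcal C_L,$$

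$$|\psi|+|\psi_x|+|\psi_{xx}|\le\mathcal C_L(1+|x|+\ell(u))^m\quad\text{for }\psi=a,B,h_0,g,$$

$$|c|+|c_x|+|c_{xx}|\le\mathcal C_L(1+|x|)^m.$$

**Condition 3.2.** *We have $|K(t,u)|\le\mathcal C_L$. There are $\Pi\in\mathscr L(Y)$ and $k\in L^2(0,T)$ such that*

$$|(K(t,u)-K(t,u'))w|\le|\Pi w|,\qquad|\Pi\Gamma S(t)\zeta|\le k(t)|\zeta|$$

*for all $u,u'\in U$, $w\in Y$, $\zeta\in D(A)$ and $t\in(0,T]$.*

If $K$ does not depend on $u$, we take $\Pi=0$, and only the admissibility of $\Gamma$ is needed. Conditions 3.1 and 3.2 are in force from now on.

Substituting (1.3) into (1.2) gives the equation under the reference probability $\mathbb P$:

$$dx=\big(Ax+(a-\sigma h)(t,x,u)\big)dt+b(t,x,u)\,dW_1+\sigma(t,x,u)\,dy,\qquad x(0)=x_0.\tag{3.1}$$

Its drift may be superlinear, so we solve it locally.

**Lemma 3.3.** *For every control process $u$, there is a process $x^u$ that is the unique mild solution of (3.1) on each interval $[0,\tau_n^u]$, where*

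$$\tau^u_n=\inf\{t:N_t(x^u)\ge n\}\wedge\theta_n,\qquad\theta_n=\inf\Big\{t:\int_0^t(1+\ell(u))^{2m}ds\ge n\Big\}\wedge T.$$

*Proof.* We truncate by a running norm, as in [2]. Let $[x]_n$ be the projection of $x$ onto the ball of radius $n$. Put $\chi_n(s)=\min\{1,(n+1-s)^+\}$ and $T_nw(t)=\chi_n(|w|_{L^2(0,t)})w(t)$. Then

$$|T_nw|_{L^2(0,T)}\le n+1,\qquad|T_nw-T_nw'|_{L^2(0,t)}\le(n+2)|w-w'|_{L^2(0,t)}.$$

To see the second bound, suppose that the running norm of $w$ reaches $n+1$ no later than that of $w'$. The difference of the two cutoff factors is at most $|w-w'|_{L^2(0,t)}$ on $[0,t]$. It vanishes once the running norm of $w'$ has reached $n+1$, and the bound follows.

In (3.1), replace $\sigma h$ by $\sigma(t,[x]_n,u)\big(h_0(t,[x]_n,u)+KT_n\Gamma x\big)$, and multiply all coefficients other than $A$ by $1_{[0,\theta_n]}$. By the Cauchy–Schwarz inequality, (2.2) holds with the bounded process

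$$\Lambda(t)=\mathcal C_n\int_0^{t\wedge\theta_n}(1+\ell(u))^{2m}ds.$$

Lemma 2.3 gives a solution of the truncated equation, which solves (3.1) until its norm $N_t$ reaches $n$ or $t$ reaches $\theta_n$. By local uniqueness, these solutions are consistent as $n$ varies. □

On the intervals $[0,\tau^u_n]$ define

$$Z^u(t)=\exp\Big(\int_0^t\langle h(s,x^u,u),dy\rangle-\frac12\int_0^t|h(s,x^u,u)|^2ds\Big),\qquad\widehat W^u=y-\int_0^\cdot h(s,x^u,u)\,ds.$$

Put $\Omega^u=\bigcup_n\{\tau_n^u=T\}$ and $d\mathbb P^u=1_{\Omega^u}Z^u(T)\,d\mathbb P$.

**Definition 3.4.** A control process $u$ is *admissible* if $\mathbb P^u(\Omega)=1$ and $\mathbb E^u\int_0^T\ell(u)^pdt<\infty$ for all $p\ge1$. An admissible control is *optimal* if it minimizes (1.1) among admissible controls.

**Lemma 3.5.** *1) If $u$ is admissible, then $(W_1,\widehat W^u)$ is a cylindrical Brownian motion under $\mathbb P^u$, the process $x^u$ solves (1.2), and for $p\geq1$*

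$$\mathbb E^uN_T(x^u)^p\le\mathcal C_p\Big(1+\mathbb E^u\int_0^T\ell(u)^{2p}dt\Big)^{1/2}.\tag{3.2}$$

*2) A control process is admissible if $\int_0^T\ell(u)^pdt$ is a bounded random variable for every $p\geq1$.*

*Proof.* The integral $\int_0^{\tau_n^u}|h|^2dt$ is bounded. By Girsanov's theorem, $d\mathbb P_n=Z^u(\tau_n^u)\,d\mathbb P$ is a probability under which $(W_1,\,y-\int_0^{\cdot\wedge\tau_n^u}h\,ds)$ is a cylindrical Brownian motion. Moreover $\mathbb P_n=\mathbb P$ on $\mathscr F_0$, and $\mathbb P_n=\mathbb P^u$ on $\{\tau_n^u=T\}$.

If $\mathbb P^u(\Omega)=1$, then $\mathbb P_n(\tau_n^u<T)\to0$, and $\mathbb P_n\to\mathbb P^u$ in total variation. The Brownian property passes to the limit through the conditional characteristic functions of the increments. Equation (3.1) becomes (1.2), whose coefficients are Lipschitz. Lemma 2.3 gives (3.2).

In case 2), $\theta_n=T$ for large $n$. Under $\mathbb P_n$, the process $x^u$ solves (1.2) on $[0,\tau^u_n]$. Lemma 2.3 bounds the expectation of $N_{\tau_n^u}(x^u)$ uniformly in $n$. Hence $\mathbb P^u(\tau_n^u=T)=\mathbb P_n(\tau_n^u=T)\ge1-\mathcal C/n$. □

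In particular, every control process is admissible when $\ell$ is bounded.

For an admissible $\bar u$, write $\bar x=x^{\bar u}$ and $\bar{\mathbb P}=\mathbb P^{\bar u}$. A coefficient written with the argument $t$ alone, or with no argument, is evaluated at $(t,\bar x(t),\bar u(t))$. The last condition concerns only the correlation of the noises.

**Condition 3.6.** *With $\kappa(t)=|\sigma(t)h_{0,x}(t)|+|\sigma(t)K(t)|^2$, we have*

$$\bar{\mathbb E}\exp\Big(\lambda\int_0^T\kappa(t)\,dt\Big)<\infty\quad\text{for every }\lambda>0.$$

**Proposition 3.7.** *Every admissible control satisfies Condition 3.6 in each of the following cases:*

*1) $\sigma=0$;*

*2) $\sigma$ and $h_{0,x}$ are bounded;*

*3) $B$ and $a(t,0,u)$ are bounded, $\mathbb Ee^{\delta|x_0|^2}<\infty$ for some $\delta>0$, and for every $\lambda>0$ there is $\mathcal C_\lambda$ such that $|h_{0,x}(t,x,u)|\le\lambda|x|^2+\mathcal C_\lambda$.*

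*Proof.* In the first two cases $\kappa$ is bounded. In the third, it suffices to show that $\sup_t|\bar x(t)|$ has Gaussian tails under $\bar{\mathbb P}$.

We dilate $e^{-c_0t}S(t)$ to a unitary group, as in [5]. The stochastic convolution in (1.2) is then bounded in norm by $e^{c_0T}\sup_t|M(t)|$, where $M$ is a continuous Hilbert space valued martingale with $\langle M\rangle_T\le v$ for a constant $v>0$. The Hessian of $\cosh(\lambda|x|)$ is at most $\lambda^2\cosh(\lambda|x|)I$. Thus $\cosh(\lambda|M|)e^{-\lambda^2\langle M\rangle/2}$ is a supermartingale (compare [11]), and

$$\bar{\mathbb P}\big(\sup_t|M(t)|\ge s\big)\le2e^{-s^2/(2v)}.$$

Gronwall's inequality gives $\sup_t|\bar x(t)|\le\mathcal C(1+|x_0|+\sup_t|M(t)|)$. □

## 4. Maximum principle

Fix an admissible $\bar u$ satisfying Condition 3.6. We work under $\bar{\mathbb P}$, with the completed filtration and the Brownian motion $W=(W_1,W_2)$, where $W_2=\widehat W^{\bar u}$.

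Let $\mathcal V$ be the set of control processes $u$ with $\ell(u)\in L^{\infty-}_{\mathbb F}$ under $\bar{\mathbb P}$. It contains all constant controls. Fix $u\in\mathcal V$, and put

$$\delta\psi(t)=\psi(t,\bar x(t),u(t))-\psi(t),\qquad\Theta(t)=1+N_T(\bar x)+\ell(\bar u(t))+\ell(u(t)),$$

$$h_x\xi=h_{0,x}\xi+K\Gamma\xi,\qquad h_{xx}=h_{0,xx},\qquad J\xi=a_x\xi-\sigma h_x\xi.$$

Then $\Theta\in L^{\infty-}([0,T]\times\Omega)$. The linearized equation is

$$d\xi=(A\xi+J\xi+f)\,dt+(B_x\xi+\phi)\,dW,\qquad\xi(0)=\zeta.\tag{4.1}$$

It satisfies (2.2) with $\Lambda(t)=\mathcal Ct+\int_0^t\kappa\,ds$. By Lemma 2.3,

$$\|N_T(\xi)\|_p\le\mathcal C_{p,r}\big\||(\zeta,f,\phi)|_T\big\|_r,\qquad1\le p<r<\infty,\tag{4.2}$$

uniformly in the initial time.

For random variables depending on $\varepsilon$, the symbols $O(\varepsilon^j)$ and $o(\varepsilon^j)$ mean that the corresponding estimate holds in $L^p(\bar{\mathbb P})$ for every finite $p$.

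### 4.1. Variational equations and variational inequalities

Condition 3.2 and the BDG and Minkowski inequalities give, for $p\ge2$ and large $n$,

$$\|\Pi\Gamma I_n\bar x(t)\|_p\le\mathcal C\Big[k(t)\|x_0\|_p+\int_0^tk(t-s)\|a(s)\|_pds+\Big(\int_0^tk(t-s)^2\|B(s)\|_p^2ds\Big)^{1/2}\Big].$$

By Young's inequality and Fatou's lemma, $\|\Pi\Gamma\bar x(\cdot)\|_p^2$ is integrable on $(0,T)$.

Let $t_0\in(0,T)$ be a Lebesgue point of $\|\Pi\Gamma\bar x(\cdot)\|_p^2$ and of $\bar{\mathbb E}\Theta(\cdot)^p$ for all integers $p\ge2$. For $0<\varepsilon<\min\{1,T-t_0\}$, put $E=(t_0,t_0+\varepsilon]$. Then

$$|\Theta^m|_{L^2(E)}+|\delta\psi|_{L^2(E)}=O(\sqrt\varepsilon),\qquad\psi=a,B,g,h.\tag{4.3}$$

The usual spike variation need not be admissible, because $\bar u$ may lose its moments when the law of $y$ changes. We add a switch to a fixed value $u_*\in U$.

Choose $\alpha_j>0$ so small that the $j$th term of

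$$\Phi=\sum_{j\ge1}\alpha_j(1+\ell(\bar u)+\ell(u))^j$$

has norm at most $2^{-j}$ in $L^j_{\mathbb F}$. Then $\Phi\in L_{\mathbb F}^{\infty-}$. Define the $\{\mathscr F^y_t\}$-stopping time $\pi=\inf\{t:\int_0^t\Phi\,ds\ge1/\varepsilon\}\wedge T$, and put

$$u^\varepsilon(t)=\begin{cases}u(t),&t\le\pi,\ t\in E,\\\bar u(t),&t\le\pi,\ t\notin E,\\u_*,&t>\pi.\end{cases}\tag{4.4}$$

For every $j$ we have $\int_0^T\ell(u^\varepsilon)^jdt\le\mathcal C_j/\varepsilon$ everywhere on $\Omega$. Thus $u^\varepsilon$ is admissible.

A superscript $\varepsilon$ will refer to this control. Let $F^\varepsilon$ and $\bar F$ be the random costs inside the expectation (1.1) for $u^\varepsilon$ and $\bar u$. By (3.2) and Markov's inequality,

$$\mathbb E^\varepsilon|F^\varepsilon|^2\le\mathcal C/\varepsilon,\qquad\bar{\mathbb P}(\pi<T)\le\mathcal C_j\varepsilon^j\quad\text{for all }j.\tag{4.5}$$

As long as $x^\varepsilon$ exists, put

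$$\xi=x^\varepsilon-\bar x,\qquad\eta=h^\varepsilon-h,\qquad L=Z^\varepsilon/Z^{\bar u}.$$

Since $dy=h\,dt+dW_2$,

$$dx^\varepsilon=(Ax^\varepsilon+a^\varepsilon-\sigma^\varepsilon\eta)\,dt+B^\varepsilon dW,\qquad dL=L\langle\eta,dW_2\rangle.$$

Define

$$\rho=\inf\big\{t:N_t(\xi)+|L(t)-1|\ge\varepsilon^{2/5}\big\}\wedge\pi,\qquad G=\Omega^{\bar u}\cap\{\rho=T\}.$$

Before the displayed threshold is reached, $N_t(x^\varepsilon)\le N_T(\bar x)+1$. Hence, $\bar{\mathbb P}$-a.s., $\rho\le\tau_n^{u^\varepsilon}$ for large $n$. All these processes are therefore defined on $[0,\rho]$, and there $|\xi|\le1$ and $0<L\le2$.

For $\psi=a,B,g,h$, put $R_\psi=\psi^\varepsilon-\psi-\psi_x\xi$ on $[0,\rho]$. Define $R_c$ in the same way on $G$. On $[0,\rho]$, the process $\xi$ solves (4.1) with

$$\zeta=0,\qquad f=R_a-\sigma R_h-(\sigma^\varepsilon-\sigma)\eta,\qquad\phi=R_B.\tag{4.6}$$

The first variation $x_1$ is the solution of (4.1) with $\zeta=0$, $f=0$ and $\phi=1_E\delta B$.

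**Lemma 4.1.** *The following estimates hold.*

*1) $N_T(x_1)+N_\rho(\xi)+\sup_{t\le\rho}|L(t)-1|=O(\sqrt\varepsilon)$, and $N_\rho(\xi-x_1)=O(\varepsilon)$.*

*2) $\bar{\mathbb P}(G^c)\le\mathcal C_j\varepsilon^j$ for every $j$.*

*3) For $\psi=a,B,g,h$, write $R_\psi=1_E\delta\psi+\frac12\psi_{xx}(\xi,\xi)+e_\psi$. Then*

$$|e_\psi|_{L^2([0,\rho]\cap E)}=o(\sqrt\varepsilon),\qquad|e_\psi|_{L^2([0,\rho]\setminus E)}=o(\varepsilon).$$

*Also $1_G\big(R_c-\frac12c_{xx}(\xi(T),\xi(T))\big)=o(\varepsilon)$.*

*Proof.* Put

$$\omega_\varepsilon(t)=\max_{\psi=a,B,g,h_0}\ \sup_{|x|\le\varepsilon^{2/5}}|\psi_{xx}(t,\bar x+x,\bar u)-\psi_{xx}(t)|.$$

This is at most $\mathcal C\Theta^m$ and tends to zero pointwise. Hence $|\omega_\varepsilon|_{L^2(0,T)}=o(1)$. Add and subtract $\psi(t,x^\varepsilon,\bar u)$ in $R_\psi$. Taylor's formula gives

$$|e_\psi|\le1_E\big(\mathcal C\Theta^m|\xi|+|\Pi\Gamma\xi|\big)+\omega_\varepsilon|\xi|^2\quad\text{on }[0,\rho].\tag{4.7}$$

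The term containing $\Pi$ is needed only for $\psi=h$, where it bounds $\delta K\,\Gamma\xi$.

Let $\nu=N_\rho(\xi)$. From (4.3) and (4.7),

$$|R_\psi-1_E\delta\psi|_{L^2(0,\rho)}\le O(1)(\varepsilon+\nu^2),\qquad\psi=a,B.$$

The same bound holds for $R_h-1_E(\delta h+\delta K\,\Gamma\xi)$. Consequently

$$|\eta|_{L^2(0,\rho)}+|\sigma^\varepsilon-\sigma|_{L^2(0,\rho)}\le O(1)(\sqrt\varepsilon+\nu).\tag{4.8}$$

For the terms of $f$ that are supported in $E$, the Cauchy–Schwarz inequality gives

$$\int_{E\cap[0,\rho]}\big(|\delta a|+|\sigma|(|\delta h|+|\Pi\Gamma\xi|)\big)dt\le O(\sqrt\varepsilon)(\sqrt\varepsilon+\nu).$$

Combining these bounds with (4.6), we get

$$|f|_{L^1(0,\rho)}+|R_B-1_E\delta B|_{L^2(0,\rho)}\le O(1)(\varepsilon+\nu^2).\tag{4.9}$$

On $[0,\rho]$, the difference $\xi-x_1$ solves (4.1) with the forcing terms in (4.9). Since $\nu\le\varepsilon^{2/5}$, estimate (4.2) yields $N_\rho(\xi-x_1)=O(\varepsilon^{4/5})$. By (4.2) and (4.3), $N_T(x_1)=O(\sqrt\varepsilon)$. Thus $\nu=O(\sqrt\varepsilon)$, and a second use of (4.9) gives $N_\rho(\xi-x_1)=O(\varepsilon)$. The bound on $L$ follows from (4.8), $L\le2$ and the BDG inequality. This proves 1).

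If $\rho<T$, then either $\pi<T$ or $\nu+\sup_{t\le\rho}|L-1|\ge\varepsilon^{2/5}$. By 1), the latter event has probability at most $\mathcal C_p\varepsilon^{p/10}$ for every $p$. Together with (4.5), this proves 2).

Finally, $x_1$ vanishes on $[0,t_0]$, and its data as a mild process are $O(\sqrt\varepsilon)$. Apply Lemma 2.1 on $E$ to the operator $\Pi\Gamma$. Its admissibility constant on that interval is at most $|k|_{L^2(0,\varepsilon)}$, which tends to zero. Hence $|\Pi\Gamma x_1|_{L^2(E)}=o(\sqrt\varepsilon)$. By 1), the same is true of $|\Pi\Gamma\xi|_{L^2([0,\rho]\cap E)}$, and (4.7) gives the bounds on $e_\psi$. The bound on $R_c$ follows from Taylor's formula and dominated convergence in the same way. □

The next lemma replaces all moment estimates for the densities.

**Lemma 4.2.** *We have*

$$\mathcal J(u^\varepsilon)-\mathcal J(\bar u)=\bar{\mathbb E}\Big[(L(\rho)-1)\bar F+\int_0^\rho L(g^\varepsilon-g)\,dt+1_GL(T)\big(c(x^\varepsilon(T))-c(\bar x(T))\big)\Big]+o(\varepsilon).$$

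*Proof.* The measures $\mathbb P$ and $\bar{\mathbb P}$ are equivalent on $\Omega^{\bar u}$. On $G$ both states exist up to $T$, and $d\mathbb P^\varepsilon=L(T)\,d\bar{\mathbb P}$ there. The process $L(\cdot\wedge\rho)$ is a bounded martingale, and $\mathbb P^\varepsilon$ has mass one. Therefore

$$\mathbb P^\varepsilon(G^c)=1-\bar{\mathbb E}[L(\rho)1_G]=\bar{\mathbb E}[L(\rho)1_{G^c}]\le2\bar{\mathbb P}(G^c).\tag{4.10}$$

By (4.5) and Lemma 4.1, $\mathbb E^\varepsilon[1_{G^c}|F^\varepsilon|]=o(\varepsilon)$. Thus

$$\mathcal J(u^\varepsilon)-\mathcal J(\bar u)=\bar{\mathbb E}\big[1_G\big((L(\rho)-1)\bar F+L(\rho)(F^\varepsilon-\bar F)\big)\big]+o(\varepsilon).$$

Both $\bar F$ and $\int_0^\rho|g^\varepsilon-g|\,dt$ are $O(1)$, so we may drop $1_G$ from the corresponding terms. The martingale property then moves $L$ inside the time integral. □

### 4.2. Adjoint equations

The first adjoint equation is

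$$dz=-g\,dt+\langle z_2,dW_2\rangle+dM,\qquad z(T)=c(\bar x(T)),\tag{4.11}$$

where $M$ is a square integrable martingale orthogonal to $W_2$. It is solved by the Kunita–Watanabe decomposition of $\bar{\mathbb E}[\bar F\,|\,\mathscr F_t]$. Since $\bar F\in L^{\infty-}$, the Doob and BDG inequalities give $|z_2|_{L^2(0,T)}\in L^{\infty-}$. Moreover,

$$\bar{\mathbb E}\Big[\bar F\int_0^T\langle\chi,dW_2\rangle\Big]=\bar{\mathbb E}\int_0^T\langle z_2,\chi\rangle\,dt,\qquad\chi\in L^2_{\mathbb F}.\tag{4.12}$$

With $\mathbf q=(q_1,q_2)$, the second adjoint equation is formally

$$dq=-\big(A^*q+a_x^*q+B_x^*\mathbf q+g_x+h_x^*(z_2-\sigma^*q)\big)dt+\mathbf q\,dW,\qquad q(T)=c_x(\bar x(T)).\tag{4.13}$$

Here $h_x^*$ contains $\Gamma^*$, and we interpret the equation by transposition.

**Lemma 4.3.** *There is a unique pair $(q,\mathbf q)\in L^4_{\mathbb F}\times L^2_{\mathbb F}$ such that*

$$\bar{\mathbb E}\Big[\langle c_x,X(T)\rangle+\int_0^T\big(\langle g_x,X\rangle+\langle z_2,h_xX\rangle\big)dt\Big]=\bar{\mathbb E}\int_0^T\big(\langle q,f\rangle+\langle\mathbf q,\phi\rangle\big)dt\tag{4.14}$$

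*whenever $X$ solves (4.1) with $\zeta=0$, $f\in L^{4/3}_{\mathbb F}$ and $\phi\in L^2_{\mathbb F}$.*

*Proof.* The expression in brackets is bounded by $N_T(X)$ times a fixed random variable in $L^{\infty-}$. By (4.2) with $p=5/4$ and $r=4/3$, its expectation is a bounded linear functional on $L_{\mathbb F}^{4/3}\times L^2_{\mathbb F}$. Apply the Riesz representation theorem. □

Put $\tilde z_2=z_2-\sigma^*q$, with $\sigma$ evaluated along $(\bar x,\bar u)$ as in [14]. Then

$$\Upsilon:=1+|q|+|\mathbf q|+|\tilde z_2|\in L^2_{\mathbb F}.$$

Define the Hamiltonian

$$\begin{aligned}\mathbb H(t,x,v)={}&\langle q(t),a(t,x,v)\rangle+\langle q_1(t),b(t,x,v)\rangle+\langle q_2(t),\sigma(t,x,v)\rangle\\&+g(t,x,v)+\langle\tilde z_2(t),h(t,x,v)\rangle.\end{aligned}\tag{4.15}$$

Along $\bar x$, the term $\Gamma\bar x$ is the output of Lemma 2.1. The operator $\mathbb H_{xx}$ does not involve $\Gamma$.

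The third adjoint equation is formally

$$\begin{aligned}dP=-\big[&(A+J)^*P+P(A+J)+B_x^*PB_x+B_x^*Q+QB_x\\&+\mathbb H_{xx}+q_2h_x+h_x^*q_2^*\big]dt+Q\,dW,\qquad P(T)=c_{xx}(\bar x(T)).\end{aligned}\tag{4.16}$$

Only $P$ will be needed. For mild processes $X,X'$, put

$$\mathcal Q_t(X,X')=\langle c_{xx}X(T),X'(T)\rangle+\int_t^T\big(\langle\mathbb H_{xx}X,X'\rangle+\langle q_2h_xX,X'\rangle+\langle q_2h_xX',X\rangle\big)ds.$$

The integral over $(s,t)$ of the absolute value of this integrand is at most

$$\Xi(s,t)N_T(X)N_T(X'),\qquad\Xi(s,t)=\mathcal C|\Upsilon|_{L^2(s,t)}|\Theta^m|_{L^2(0,T)}.\tag{4.17}$$

We have $\Xi(0,T)\in L^{5/3}$. By dominated convergence, $\|\Xi(s,t)\|_{5/3}\to0$ uniformly as $t-s\to0$.

Let $X^{t,\zeta}$ solve (4.1) on $[t,T]$ with initial value $\zeta$ and $f=\phi=0$.

**Lemma 4.4.** *There is a progressive process $P$ of bounded self-adjoint operators on $H$ such that, for every $t$ and all $\mathscr F_t$-measurable $\zeta,\zeta'\in L^{32}(\Omega;H)$,*

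$$\langle P(t)\zeta,\zeta'\rangle=\bar{\mathbb E}\big[\mathcal Q_t(X^{t,\zeta},X^{t,\zeta'})\,\big|\,\mathscr F_t\big].\tag{4.18}$$

*It is unique up to modification, and $\sup_t\||P(t)|\|_{3/2}<\infty$. For $e,e'\in H$, the map $t\mapsto\langle P(t)e,e'\rangle$ is right-continuous in $L^{3/2}$.*

*Proof.* Since $\frac23=\frac35+\frac1{30}+\frac1{30}$, estimates (4.17) and (4.2) give

$$\|\mathcal Q_t(X^{t,\zeta},X^{t,\zeta'})\|_{3/2}\le\mathcal C\|\zeta\|_{32}\|\zeta'\|_{32}.\tag{4.19}$$

For $s<t$, the process $X^{s,e}$ agrees on $[t,T]$ with the solution started from $X^{s,e}(t)$. By Lemma 2.1 and (2.2),

$$\|X^{s,e}(t)-e\|_{32}\le|S(t-s)e-e|+\mathcal C\big\|\mu(\Lambda(t)-\Lambda(s))N_T(X^{s,e})\big\|_{32}.$$

The right side tends to zero uniformly as $t-s\to0$. With (4.17) and (4.19), this shows that $t\mapsto\mathcal Q_t(X^{t,e},X^{t,e'})$ is continuous in $L^{3/2}$. In particular, it has a jointly measurable version.

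Take an orthonormal basis $\{e_i\}$ of $H$. Let $P_{ij}$ be the optional projection of this version for $e=e_i$ and $e'=e_j$. It is right-continuous in $L^{3/2}$, because the filtration is right-continuous. By linearity and uniqueness in (4.1), the matrix $(P_{ij}(t))$ satisfies (4.18) for simple $\zeta,\zeta'$ with values in the span of the basis.

Given a finite set of unit vectors in that span, choose $\mathscr F_t$-measurable $\zeta,\zeta'$ in the set that maximize $|\sum P_{ij}(t)\zeta_i\zeta_j'|$. Let the finite sets increase to a dense subset of the unit sphere. By (4.19) and monotone convergence, the operator norm of the matrix is bounded in $L^{3/2}$, uniformly in $t$.

Let $P$ be the operator defined by the matrix when this norm is finite, and zero otherwise. The remaining assertions follow by density. □

**Lemma 4.5.** *For almost every $t_0$,*

$$\bar{\mathbb E}\mathcal Q_0(x_1,x_1)=\varepsilon\,\bar{\mathbb E}\langle P(t_0)\delta B(t_0),\delta B(t_0)\rangle_{\mathscr L_2^0}+o(\varepsilon).$$

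*Proof.* Put $t_1=t_0+\varepsilon$, $\beta=\delta B(t_0)$ and $\beta\Delta W=\int_E\beta\,dW$. By Lebesgue's theorem for Bochner integrals, we may assume that $\int_E\|\delta B(s)-\beta\|_{32}^2ds=o(\varepsilon)$. Then

$$\begin{aligned}\|x_1(t_1)-\beta\Delta W\|_{32}\le{}&\mathcal C\Big(\int_E\|S(t_1-s)\delta B(s)-\beta\|_{32}^2ds\Big)^{1/2}\\&+\mathcal C\big\|\mu(\Lambda(t_1)-\Lambda(t_0))N_T(x_1)\big\|_{32}=o(\sqrt\varepsilon).\end{aligned}$$

By (4.17), the part of $\mathcal Q_0(x_1,x_1)$ coming from $E$ is $o(\varepsilon)$ in $L^1$. After $t_1$, the process $x_1$ solves the homogeneous equation. Thus (4.18) gives

$$\bar{\mathbb E}\mathcal Q_0(x_1,x_1)=\bar{\mathbb E}\langle P(t_1)\beta\Delta W,\beta\Delta W\rangle+o(\varepsilon).$$

The quadratic forms $\beta\mapsto\varepsilon^{-1}\bar{\mathbb E}\langle P(t_1)\beta\Delta W,\beta\Delta W\rangle$ are uniformly bounded on the $\mathscr F_{t_0}$-measurable elements of $L^{32}(\Omega;\mathscr L_2^0)$. It therefore suffices to find their limit when $\beta$ has finitely many nonzero matrix entries, all bounded. For such $\beta$, right-continuity allows us to replace $P(t_1)$ by $P(t_0)$. The increments of $W$ are independent of $\mathscr F_{t_0}$, so the resulting expression equals $\bar{\mathbb E}\langle P(t_0)\beta,\beta\rangle_{\mathscr L_2^0}$. □

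We can now compute the derivative of the cost. Put

$$\mathcal D^u(t)=\delta\mathbb H(t)+\tfrac12\langle P(t)\delta B(t),\delta B(t)\rangle_{\mathscr L^0_2}.$$

The preceding bounds show that $\mathcal D^u\in L^1_{\mathbb F}$.

**Proposition 4.6.** *For every $u\in\mathcal V$ and almost every $t_0$, the controls (4.4) satisfy*

$$\mathcal J(u^\varepsilon)-\mathcal J(\bar u)=\varepsilon\,\bar{\mathbb E}\mathcal D^u(t_0)+o(\varepsilon).$$

*Proof.* In addition to the earlier requirements, let $t_0$ be a Lebesgue point of $\bar{\mathbb E}\Upsilon^2$ and $\bar{\mathbb E}\,\delta\mathbb H$. Then

$$\big\||\Upsilon|_{L^2(E)}\big\|_2\le\mathcal C\sqrt\varepsilon.\tag{4.20}$$

Apply Lemma 2.2 to $X=L\xi$ on $[0,\rho]$. The covariation term is $L(\sigma^\varepsilon-\sigma)\eta$, and it cancels the last term of $Lf$ in (4.6). Hence $X$ solves (4.1) with zero initial value and forcing terms

$$f^X=L(R_a-\sigma R_h),\qquad\phi^X=LR_B+(0,\,L\eta\otimes\xi).$$

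Set these terms equal to zero after $\rho$, and extend $X$ by (4.1). Lemma 4.1 shows that $f^X\in L^{4/3}_{\mathbb F}$, $\phi^X\in L^2_{\mathbb F}$ and $N_T(X)=O(1)$.

On $[0,\rho]$ we have

$$L\eta=h_xX+LR_h,\qquad L(g^\varepsilon-g)=\langle g_x,X\rangle+LR_g,$$

and the terminal cost satisfies the analogous identity on $G$. By (4.12),

$$\bar{\mathbb E}[(L(\rho)-1)\bar F]=\bar{\mathbb E}\int_0^\rho\langle z_2,h_xX+LR_h\rangle\,dt.$$

Insert these identities into Lemma 4.2. By Lemma 4.1, part 2), the terms linear in $X$ equal the left side of (4.14) up to $o(\varepsilon)$. Since $\langle q_2,\eta\otimes\xi\rangle=\langle q_2\eta,\xi\rangle$, we obtain

$$\begin{aligned}\mathcal J(u^\varepsilon)-\mathcal J(\bar u)=\bar{\mathbb E}\Big[1_GL(T)R_c+\int_0^\rho L\big(&\langle q,R_a\rangle+\langle\mathbf q,R_B\rangle+R_g\\&+\langle\tilde z_2,R_h\rangle+\langle q_2\eta,\xi\rangle\big)dt\Big]+o(\varepsilon).\end{aligned}\tag{4.21}$$

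We expand the remainders by Lemma 4.1, part 3), and write $\eta=h_x\xi+R_h$. There are three kinds of terms.

*Errors.* Split the integrals between $E$ and its complement, and use (4.20) on $E$. This gives $\bar{\mathbb E}\int_0^\rho\Upsilon|e_\psi|\,dt=o(\varepsilon)$. The $L^2$ norm of $R_h$ is $O(\sqrt\varepsilon)$ on $[0,\rho]\cap E$ and $O(\varepsilon)$ on $[0,\rho]\setminus E$. Therefore

$$\bar{\mathbb E}\int_0^\rho|\langle q_2R_h,\xi\rangle|\,dt\le\mathcal C\varepsilon^{3/2}.$$

The terminal error is $o(\varepsilon)$.

*The spike term.* By (4.3), $\int_E|\delta\mathbb H|\,dt\le|\Upsilon|_{L^2(E)}O(\sqrt\varepsilon)$. Also $\sup_{t\le\rho}|L-1|+1_{G^c}=O(\sqrt\varepsilon)$. Hence

$$\bar{\mathbb E}\int_0^\rho L1_E\,\delta\mathbb H\,dt=\varepsilon\,\bar{\mathbb E}\,\delta\mathbb H(t_0)+o(\varepsilon).$$

*The quadratic terms.* What remains is

$$\frac12\bar{\mathbb E}\Big[1_GL(T)\langle c_{xx}\xi(T),\xi(T)\rangle+\int_0^\rho L\big(\langle\mathbb H_{xx}\xi,\xi\rangle+2\langle q_2h_x\xi,\xi\rangle\big)dt\Big].$$

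By (4.17) and Lemma 4.1, we may replace $L$, $\xi$, $\rho$ and $1_G$ by $1$, $x_1$, $T$ and $1$, with an error of order $\varepsilon^{3/2}$. The result is $\frac12\bar{\mathbb E}\mathcal Q_0(x_1,x_1)$, and Lemma 4.5 completes the proof. □

### 4.3. The maximum principle

**Theorem 4.7.** *Let $A$ generate a quasi-contractive semigroup, let $\Gamma$ be admissible, and let Conditions 3.1 and 3.2 hold. Let $\bar u$ be an optimal control satisfying Condition 3.6; this is automatic in the three cases of Proposition 3.7. Then the adjoint processes are uniquely determined by (4.11), (4.14) and (4.18). For every $u\in\mathcal V$, and in particular for every constant control,*

$$\begin{aligned}\bar{\mathbb E}\Big[&\mathbb H(t,\bar x(t),u(t))-\mathbb H(t,\bar x(t),\bar u(t))+\tfrac12\langle P(t)\delta b(t),\delta b(t)\rangle_{\mathscr L_2(V_1;H)}\\&+\tfrac12\langle P(t)\delta\sigma(t),\delta\sigma(t)\rangle_{\mathscr L_2(V_2;H)}\ \Big|\ \mathscr F_t^y\Big]\ge0,\qquad\text{a.e. }t\in[0,T],\ \bar{\mathbb P}\text{-a.s.}\end{aligned}\tag{4.22}$$

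*Proof.* The adjoint processes were constructed in Section 4.2. The controls (4.4) are admissible. Optimality and Proposition 4.6 therefore give $\bar{\mathbb E}\int_0^T\mathcal D^u\,dt\ge0$ for every $u\in\mathcal V$.

Fix $u$, and let $\widehat{\mathcal D}$ be the $\{\mathscr F_t^y\}$-predictable projection of $\mathcal D^u$ under $\bar{\mathbb P}$. The process equal to $u$ on $\{\widehat{\mathcal D}<0\}$ and to $\bar u$ elsewhere belongs to $\mathcal V$. Applying the inequality to this process gives

$$0\le\bar{\mathbb E}\int_0^T1_{\{\widehat{\mathcal D}<0\}}\mathcal D^u\,dt=\bar{\mathbb E}\int_0^T1_{\{\widehat{\mathcal D}<0\}}\widehat{\mathcal D}\,dt.$$

Thus $\widehat{\mathcal D}\ge0$ almost everywhere. Since $\mathscr F^y_{t-}=\mathscr F_t^y$, this is (4.22). □

**Remark 4.8.** The setting of [18] is the case $\sigma=0$, $\Gamma=0$, $\ell=0$, with Lipschitz costs, bounded second derivatives, and bounded $h$ and $h_x$. The transposition solutions used there satisfy (4.12) and (4.14), so they agree with ours. Their relaxed transposition identity, with zero forcing terms, is equivalent to (4.18). Thus Theorem 4.7 contains [18, Thm. 4.4]. It requires neither separability of $L^p_{\mathscr F_T}(\Omega)$ nor continuity in the control.

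## 5. Examples

### 5.1. Unbounded observations

**Example 5.1 (boundary observation of a wave).** Let $\mathcal O\subset\mathbb R^n$ be a smooth bounded domain, and let $\mathcal S$ be an open part of its boundary. With $V_1=\mathbb R$ and $V_2=Y=L^2(\mathcal S)$, consider

$$\begin{cases}dw_t=(\Delta w+a_1(t,u)w)\,dt+b_1(t,u)w\,dW_1+\sigma_1(t,u)\,d\widehat W,\qquad w|_{\partial\mathcal O}=0,\\dy=\partial_\nu w|_{\mathcal S}\,dt+d\widehat W.\end{cases}$$

The initial state is deterministic and has finite energy. The functions $a_1,b_1$ are bounded and measurable, and $\sigma_1$ is measurable and bounded in $\mathscr L_2(V_2;L^2(\mathcal O))$. Take the terminal energy as the cost.

On $H=H_0^1(\mathcal O)\times L^2(\mathcal O)$, the wave operator generates a unitary group. The operator $\Gamma(w,w_t)=\partial_\nu w|_{\mathcal S}$ is unbounded, but it is admissible by hidden regularity [7], [15, Sect. 7.1]. We take $h_0=0$, $K=I$, $\Pi=0$ and $\ell=0$. By Proposition 3.7, case 2), every optimal control satisfies (4.22).

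**Example 5.2 (a movable point sensor).** Let $A$ be the Dirichlet Laplacian on $H=L^2(0,1)$. Let one component $u_1\in[0,1]$ of the control be the position of a sensor:

$$dy=x(t,u_1(t))\,dt+d\widehat W.$$

Take $Y=D((-A)^{3/8})$, which embeds in $C[0,1]$. Let $\Gamma$ be the inclusion of $D(A)$ in $Y$, and put $K(u)w=w(u_1)$. Since $|\Gamma S(t)|\le\mathcal Ct^{-3/8}$, Condition 3.2 holds with $\Pi$ a multiple of the identity. Theorem 4.7 applies whenever Condition 3.1 holds and $\sigma$ is bounded. The position of the sensor enters the Hamiltonian through $\tilde z_2(t)\bar x(t,u_1)$.

**Example 5.3 (linear and polynomial sensors).** Linear systems with additive, possibly correlated, noises, bounded linear sensors and quadratic costs satisfy our conditions with $\ell(u)=|u|$. When $\sigma=0$, every polynomial sensor is allowed.

For instance, suppose that a control gives $x=W_1$ in dimension one, and let $h=x^3$. Conditioning on $W_1$ shows that

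$$\mathbb EZ^u(T)^p=\mathbb E\exp\Big(\frac{p(p-1)}2\int_0^TW_1^6\,dt\Big)=\infty$$

for all $p>1$ and $T>0$. An expansion of the density in $L^p$ is therefore unavailable.

### 5.2. Failure for a cubic sensor with correlated noises

We show that $o(|x|^2)$ cannot be replaced by $O(|x|^2)$ in Proposition 3.7, case 3), and that the conclusion of Theorem 4.7 is then lost.

Take $H=\mathbb R^2$, $A=0$, $\Gamma=0$, $V_1=V_2=\mathbb R$, $T=4$ and $x_0=0$. Let $U=\{0,1\}\times\mathbb R$ and $\ell(u)=|u_2|$. Write $x=(\alpha,w)$, and let $1_j$ be the indicator of the time interval $(j-1,j]$. Consider

$$\begin{cases}d\alpha=1_2\,d\widehat W,\\dw=1_1u_1\,dW_1-1_3\,d\widehat W,\\dy=1_3\alpha^2w\,dt+d\widehat W,\end{cases}\qquad g=-\tfrac12\,1_1u_1+1_4(w-u_2)^4,\qquad c=0.\tag{5.1}$$

The controller is paid for injecting hidden noise at the start, and must guess $w$ at the end. Conditions 3.1 and 3.2 hold, $a=0$, $B$ is bounded, and $|h_{0,x}|\le2|x|^2$.

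**Proposition 5.4.** *Problem (5.1) has an optimal control for which all adjoint processes vanish and (4.22) fails for every $t\in(0,1)$.*

*Proof.* Let $u$ be admissible, and put

$$v=\int_0^1u_1\,dt\in[0,1],\qquad\theta=(y(2)-y(1))^2.$$

Under $\mathbb P$, the variable $w(1)$ is conditionally $N(0,v)$ given $\mathscr F_T^y$. On $[2,3]$, equation (3.1) reads $dw=\theta w\,dt-dy$. Hence

$$w(t)=e^{\theta(t-2)}w(1)+w_0(t),\qquad w_0(t)=-\int_2^te^{\theta(t-s)}dy(s).$$

It follows that $\log Z^u(T)$ is a quadratic polynomial in $w(1)$ with $\mathscr F_T^y$-measurable coefficients. Its leading coefficient is $-I/2$, where $I=\theta(e^{2\theta}-1)/2$. The state does not explode, so $\Omega^u\in\mathscr F^y_T$.

By Bayes' formula, under $\mathbb P^u$ the conditional law of $w(3)$ given $\mathscr F_T^y$ is Gaussian with variance

$$\Sigma=\frac{ve^{2\theta}}{1+vI}\ge\frac{ve^{2\theta}}{1+\theta ve^{2\theta}}.\tag{5.2}$$

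The fourth moment of a Gaussian variable about any point is at least three times its squared variance. Also $\mathbb P^u=\mathbb P$ on $\mathscr F_2$. Therefore

$$\mathcal J(u)\ge\mathbb E[3\Sigma^2-v/2].$$

For $v>0$, put $\theta_v=\frac12\log(1/v)$. By (5.2), $\Sigma\ge(1+\theta)^{-1}$ on $\{\theta\ge\theta_v\}$. The variable $\theta$ is independent of $v$ and has density $(2\pi s)^{-1/2}e^{-s/2}$.

The function $e^{3s/2}(1+s)^{-2}(2\pi s)^{-1/2}$ has a convex logarithm on $(0,\infty)$. Its minimum is attained at $s=1$ and equals $e^{3/2}/(4\sqrt{2\pi})>1/3$. Consequently

$$\mathbb E[\Sigma^2\,|\,v]\ge\frac13\int_{\theta_v}^\infty e^{-2s}ds=\frac v6.$$

Thus $\mathcal J(u)\ge0$ for every admissible $u$.

Now take $\bar u=(0,\,1_4w_0(3))$. Its density is that of the constant control $(0,0)$, so $\bar{\mathbb P}(\Omega)=1$. Under $\bar{\mathbb P}$,

$$w_0(3)=\bar w(3)=-(W_2(3)-W_2(2))$$

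is Gaussian. Hence $\bar u$ is admissible. Its cost is zero, so it is optimal.

Along this control, $g$, $g_x$ and $g_{xx}$ all vanish, and so does the terminal cost. Equations (4.11), (4.14) and (4.18) successively give $z=z_2=0$, $q=\mathbf q=0$ and $P=0$. For the constant control $(1,0)$ and $t\in(0,1)$, the left side of (4.22) is $-1/2$. □

**Remark 5.5.** In Proposition 3.7, case 2), boundedness of $\sigma$ cannot be replaced by linear growth, even for a linear sensor. Change the system in (5.1) to

$$d\alpha=1_2\alpha\,d\widehat W,\quad\alpha(0)=1,\qquad dw=1_1u_1\,dW_1-1_3\alpha\,d\widehat W,\qquad dy=1_3w\,dt+d\widehat W.$$

The same computation applies with the lognormal variable $\theta=\alpha(2)$, with $w_0(t)=-\theta\int_2^te^{\theta(t-s)}dy(s)$, and with $I=\int_0^1e^{2\theta s}ds\le e^{2\theta}$. Thus $\Sigma\ge1/2$ on $\{\theta\ge\theta_v\}$. There is $c_1>0$ such that $\mathbb P(\theta\ge s)\ge c_1e^{-2s}$ for all $s\ge0$. Hence $3\mathbb E[\Sigma^2\,|\,v]\ge3c_1v/4$.

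Replace the coefficient $1/2$ in $g$ by $3c_1/4$. The control $(0,\,1_4w_0(3))$ is again admissible and optimal, its adjoint processes vanish, and (4.22) fails.

## 6. Conclusion

With independent noises, the general maximum principle for partially observed evolution systems holds for $C^2$ sensors of polynomial growth and for admissible observation operators satisfying Condition 3.2. With correlated noises it holds under Condition 3.6, and the examples of Section 5.2 show that this condition cannot simply be removed. In those examples, rare observation paths amplify a small hidden perturbation, and the adjoint processes do not record the resulting cost.

Two cases remain outside the present argument: sensors that depend nonlinearly on $\Gamma x$, and controlled gains acting on an observation operator without smoothing, such as a movable boundary sensor for the wave equation.
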